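# The best attainable order for large control-state constrained linear-quadratic DAE optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast the optimal control of a problem with an index-two differential-algebraic equation (DAE) and mixed control-state constraints can be computed if the effort may grow only polynomially with the dimension $n$. The problems are convex and linear-quadratic, with constant coefficients of bounded spectral norm. The output is a piecewise polynomial with $L^2$-error $\varepsilon$. The answer is governed by a bound $\rho<1$ on the gain with which the control acts on the constraints through the algebraic variable. For all but countably many $\rho\in(0,1)$, no choice of grids and degrees has a higher worst-case order than piecewise linear functions on a uniform grid. This order tends to $3/2$ as $\rho\to0$, and it exceeds one by an amount comparable to $1-\rho$. For $\rho=0$, in contrast, every order is attainable, and the optimal effort is $\exp\big((1+o(1))\sqrt{2\ln n\,\ln(1/\varepsilon)}\big)$ in the range $\ln n\ll\ln(1/\varepsilon)\le n^{o(1)}$. The proofs use no assumption on the switching structure and no hypothesis from complexity theory.

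**Keywords** Optimal control · Differential-algebraic equations · Control-state constraints · Order barrier · Adaptive grids

**Mathematics Subject Classification** 49M25 · 49N10 · 49N60 · 65L80 · 65Y20

## 1 Introduction

Constrained mechanical systems and discretized incompressible flows are described by DAEs of the form

$$x'=f(x,y,u),\qquad 0=g(x),$$

with differential variable $x$, algebraic variable $y$, and control $u$. In the index-two case $y$ is found by differentiating the algebraic equation, so it responds to the control without delay. Limits that involve forces or pressures lead to mixed constraints $c(x,y,u)\le0$.

Gerdts and Kunkel [5] solve optimal control problems of this type by a semi-smooth Newton method in function space; see [9] for a recent implementation for linear ODEs. They have two motives: direct methods become expensive on fine grids, and classical indirect methods need a guess of the sequence of active sets. Their own computations, with up to 2450 controls, use an equidistant grid.

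In general the optimal control has a kink wherever the active set changes. A kink inside a grid cell limits the $L^2$-order to $3/2$ for every fixed polynomial degree. If there are few kinks, one can locate them and restore a high order. We investigate whether this is possible in general at a price that is polynomial in the dimension. We do so for the following problem (OCP):

$$
\begin{array}{ll}
\text{Minimize} & \displaystyle\frac12\int_0^1\big(\|u\|^2+x^\top Qx\big)\,dt+\frac12x(1)^\top Q_1x(1)\\[2mm]
\text{s.t.} & x'=Ax+Bu-G^\top y,\qquad 0=Gx,\qquad x(0)=x_0,\\[1mm]
& Cx+Dy-u\le0\quad\text{a.e. in }[0,1].
\end{array}
$$

The weights $Q,Q_1$ are positive semidefinite, and the norms of the data and of $(GG^\top)^{-1}$ are bounded by a fixed number $L$. We call $\|D(GG^\top)^{-1}GB\|$ the *coupling* and assume that it is at most $\rho<1$. The coupling vanishes if the inequality constraints do not contain $y$.

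For $\rho=0$ every order is attainable with polynomial dependence on the dimension, and we find the growth of the optimal effort, including the constant in the exponent. For each $\rho\in(0,1)$ the best order lies in $(1,3/2]$. Apart from countably many values of $\rho$, it equals the order of linear interpolation on a uniform grid. The lower bounds concern the size of a piecewise polynomial approximation. They therefore apply to direct and indirect methods with such an output, even if the exact solution is used to select the grid.

Known error estimates give first order for index-two problems with mixed constraints, see Martens and Gerdts [11]. Higher orders have been obtained from assumptions on the solution: a derivative of bounded variation in Dontchev et al. [3], a simple junction structure in Rösch [16], and Sobolev regularity in Hager et al. [7]. These results do not bound the relevant constants in terms of the dimension. Parametric quadratic programs can have exponentially many breakpoints, see Gärtner et al. [4], but a count of breakpoints does not tell how many of them matter at a given accuracy. Kawamura [10] proved that Lipschitz ODEs are hard to solve when the right-hand side is an arbitrary efficiently computable function. We are not aware of matching upper and lower bounds for OCP. The requirement of polynomial dependence on the dimension comes from tractability theory, compare Novak and Woźniakowski [13].

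Section 2 states the results and eliminates the algebraic variable. Section 3 proves a dimension-free regularity estimate and analyzes a method on uniform grids. Section 4 shows that adaptivity does not improve its order. Section 5 treats problems without coupling.

## 2 Problem Class and Main Results

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the corresponding Lebesgue norms on $[0,1]$. The operations $|z|$ and $z_\pm=\max\{\pm z,0\}$ act componentwise. Throughout,

$$\Lambda(t):=\operatorname{dist}(t,2\mathbb Z),\qquad 0<\varepsilon\le1/3,\qquad p:=\ln(1/\varepsilon).$$

Fix $L\ge2$. For $0\le\rho<1$ let $\mathcal C(n,\rho)$ be the set of problems OCP with the following properties.

(i) The dimensions of $x$ and $u$ are at most $n$. The matrices $Q,Q_1$ are symmetric positive semidefinite, $G$ has full row rank, and $Gx_0=0$.

(ii) The norms of $A,B,C,D,G,(GG^\top)^{-1},Q,Q_1,x_0$ are at most $L$.

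(iii) With $\tilde G:=(GG^\top)^{-1}G$ we have $\|D\tilde GB\|\le\rho$.

The algebraic equation may be absent, in which case the coupling is zero. These problems satisfy the pointwise rank and coercivity conditions of [5]. Indeed, in the notation used there, $c'_u=-I$, $H''_{uu}=I$, and $M=-GG^\top$, and $\hat M=-GG^\top(I-\tilde GBD)$ is non-singular by (iii).

From now on $c$ denotes positive constants. They may depend on $L$, on the coupling bounds, and on the exponents under consideration, but not on $n$, $\varepsilon$, the grid, or the individual problem.

The *size* of a vector-valued piecewise polynomial is the sum of the numbers $1+\text{degree}$ over its pieces. Continuity is not required. An *$\varepsilon$-solution* is a piecewise polynomial $\tilde u$, listed piece by piece, with $\|\tilde u-u_*\|_2\le\varepsilon$, where $u_*$ is the optimal control. An *operation* is an arithmetic operation, a comparison, or the output of a real number. Let $I_h$ denote piecewise linear interpolation on the uniform grid of width $h=2^{-j}$. We compare two orders.

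- $s_{\rm opt}(\rho)$ is the supremum of all $s>0$ for which some algorithm computes an $\varepsilon$-solution in $c\,n^c\varepsilon^{-1/s}$ operations, for all $n,\varepsilon$ and all problems in $\mathcal C(n,\rho)$.
- $s_{\rm uni}(\rho)$ is the supremum of all $s>0$ for which $\|u_*-I_hu_*\|_2\le c\,h^s$ holds for all $n,h$ and all problems in $\mathcal C(n,\rho)$.

**Theorem 1**

*(a) For $0\le\rho<1$ we have, with $\log_2(1/0):=\infty$,*

$$1+\frac{1-\rho}{2+64\rho}\ \le\ s_{\rm uni}(\rho)\ \le\ \min\Big\{\frac32,\ 1+\log_2\frac1\rho\Big\}.\tag{1}$$

*(b) For $0\le\rho'<\rho<1$ we have*

$$s_{\rm uni}(\rho)\le s_{\rm opt}(\rho)\le s_{\rm uni}(\rho').\tag{2}$$

*In particular, $s_{\rm opt}(\rho)$ satisfies the bounds (1) for every $\rho\in(0,1)$, and $s_{\rm opt}(\rho)=s_{\rm uni}(\rho)$ for all but countably many $\rho\in(0,1)$.*

The last sentence follows from (1) and (2), because the non-increasing function $s_{\rm uni}$ has at most countably many jumps. Thus $s_{\rm opt}(\rho)\to3/2$ as $\rho\downarrow0$, and

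$$(1-\rho)/66\le s_{\rm opt}(\rho)-1\le2(1-\rho)\qquad\text{for }0<\rho<1.$$

At $\rho=0$ the order jumps to infinity.

**Theorem 2**

*(a) For every problem in $\mathcal C(n,0)$ an $\varepsilon$-solution can be computed in*

$$c\,(np)^c\exp\sqrt{2p\ln(c\,np^2)}\tag{3}$$

*operations. In particular, $s_{\rm opt}(0)=\infty$.*

*(b) Let $n\to\infty$, $p/\ln n\to\infty$, and $\ln p/\ln n\to0$. Then (3) equals $\exp\big((1+o(1))\sqrt{2p\ln n}\big)$, and there are problems in $\mathcal C(n,0)$ all of whose $\varepsilon$-solutions have size at least $\exp\big((1-o(1))\sqrt{2p\ln n}\big)$.*

We prepare the proofs by eliminating $y$. Differentiating $Gx=0$ gives $y=\tilde G(Ax+Bu)$. We use the slack $w:=u-Cx-Dy\ge0$ as a new control. With $E:=I-D\tilde GB$ and $F:=E^{-1}(C+D\tilde GA)$ we obtain

$$u=E^{-1}w+Fx,\qquad x'=(I-G^\top\tilde G)(Ax+Bu)=:\hat Ax+\hat Bw.\tag{4}$$

All these matrices have norm at most $c$. Put $\Phi(t):=e^{t\hat A}$ and

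$$\Gamma(t):=E^{-\top}F+\hat B^\top\Big(\int_0^{1-t}\Phi(r)^\top(Q+F^\top F)\Phi(r)\,dr+\Phi(1-t)^\top Q_1\Phi(1-t)\Big).$$

By variation of constants the objective is, up to an additive constant,

$$\tfrac12\langle w,Hw\rangle+\langle f,w\rangle,\qquad H:=R+K,\quad R:=(EE^\top)^{-1},\quad f(t):=\Gamma(t)\Phi(t)x_0.$$

Here $K$ is the integral operator with kernel $k(t,\tau)=\Gamma(t)\Phi(t-\tau)\hat B$ for $\tau<t$ and $k(\tau,t)=k(t,\tau)^\top$. The function $f$, and the kernel on each of the two triangles, are bounded by $c$ together with their first two derivatives.

For $x_0=0$ we have $\langle w,Hw\rangle\ge\|u\|_2^2$, and Gronwall's lemma gives $\|w\|_2\le c\|u\|_2$. Hence

$$\mu_0I\le H\le\mu_1I\tag{5}$$

with constants $\mu_0,\mu_1>0$ depending only on $L$ and $\rho$. There is a unique minimizer $w_*\ge0$ in $L^2$. It satisfies $\|w_*\|_2\le c$ and

$$w_*=\big(w_*-\alpha(Hw_*+f)\big)_+\quad\text{for every }\alpha>0.\tag{6}$$

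The next lemma puts (6) into the absolute value form of van Bokhoven [1].

**Lemma 1** *Let a problem in $\mathcal C(n,\rho)$ be given, and put $q:=Kw_*+f$. Then $w_*,q,q',x_*,x_*'$ are bounded by $c$ and Lipschitz continuous with constant $c$. Moreover,*

$$w_*=\tfrac12\big((I+M)|z|+b\big),\qquad z=M|z|+b,\tag{7}$$

*where $M$ is a constant matrix with $\|M\|\le\rho$, and $z,b,b'$ are bounded by $c$ and Lipschitz continuous with constant $c$.*

*Proof* The spectrum of $R$ lies in $[(1+\rho)^{-2},(1-\rho)^{-2}]$. By (6), $w_*(t)$ minimizes $\frac12v^\top Rv+q(t)^\top v$ over $v\ge0$. Therefore

$$\|w_*(t)\|\le4\|q(t)\|,\qquad\|w_*(t)-w_*(\tau)\|\le4\|q(t)-q(\tau)\|.$$

As $\|q\|_\infty\le c$, the function $w_*$ is bounded. The formula

$$q'(t)=\big(k(t,t-)-k(t,t+)\big)w_*(t)+\int_0^1\partial_tk(t,\tau)w_*(\tau)\,d\tau+f'(t)$$

now shows in turn that $q$, $w_*$, and $q'$ are Lipschitz continuous. The claim for $x_*$ follows from (4).

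Put $\gamma:=1-\rho^2$ and $z:=w_*-\gamma(Rw_*+q)$. Then $w_*=z_+$, so $|z|=2w_*-z=(I+\gamma R)w_*+\gamma q$. Eliminating $w_*$ gives (7) with

$$M:=(I-\gamma R)(I+\gamma R)^{-1},\qquad b:=-\gamma(I+M)q.$$

The spectrum of $\gamma R$ lies between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$, and hence $\|M\|\le\rho$. ∎

## 3 Convergence on Uniform Grids

The map $z\mapsto|z|$ is bounded in the Sobolev space $H^s$ for $1<s<3/2$, see Bourdaud and Meyer [2] and Oswald [14]. We need a linear version of this fact, with a constant that tends to one as $s\to1$. It permits a perturbation argument of the kind used by Meyers [12] for elliptic equations.

Let $\mathcal E_j$ be the operator that averages over the dyadic cells of length $2^{-j}$. Put $\Delta_0:=\mathcal E_0$ and $\Delta_j:=\mathcal E_j-\mathcal E_{j-1}$. For $0<\sigma<1/2$ let $X_\sigma$ be the space of all $g\in L^2$ with

$$\|g\|_{X_\sigma}^2:=\sum_{j\ge0}4^{j\sigma}\|\Delta_jg\|_2^2<\infty.$$

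For vector-valued $g$ this is the sum of the squared norms of the components. A constant matrix $M$ acts on $X_\sigma$ with norm at most $\|M\|$. We write $g_J$ for the mean of $g$ on an interval $J$.

**Lemma 2** *Let $\mathcal J$ be any family of disjoint subintervals of $[0,1]$ of positive length. For scalar $g$ define*

$$Pg:=\sum_{J\in\mathcal J}\mathbf 1_J\,(g-g_J),\qquad T:=I-2P.$$

*Then $T$ is an isometry of $L^2$, and its norm on $X_\sigma$ is at most $(1+64\sigma)/(1-2\sigma)$.*

*Proof* The operator $P$ is an orthogonal projector, so $T$ is an isometry. We first show

$$\|\Delta_jP\Delta_k\|\le\sqrt8\;2^{-|j-k|/2}\qquad(j\ne k).\tag{8}$$

By self-adjointness we may assume $j>k$. Let $g$ be constant on the open cells $Z$ of level $k$. An interval $J$ contributes to $Pg$ only if its interior contains a grid point of level $k$. Call such intervals long. Each cell meets at most two long intervals and contains at most one end of each.

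Inside the cells, $Pg$ jumps only at ends of long intervals. The square of the jump caused by an end of $J$ is at most

$$\max_{Z,Z'\text{ meeting }J}|g_Z-g_{Z'}|^2\le2\sum_{Z\text{ meeting }J}g_Z^2.$$

Hence the squares of all jumps add up to at most $8\sum_Zg_Z^2=8\cdot2^k\|g\|_2^2$.

A cell of level $j-1$ contains at most two jumps $a_1,a_2$. On this cell the squared $L^2$-distance of $Pg$ from its mean is at most $2^{1-j}(|a_1|+|a_2|)^2/4\le2^{-j}(a_1^2+a_2^2)$. Thus

$$\|\Delta_jPg\|_2^2\le\|(I-\mathcal E_{j-1})Pg\|_2^2\le8\cdot2^{k-j}\|g\|_2^2,$$

which proves (8).

For $g\in X_\sigma$ put $\tilde g:=\sum_k2^{k\sigma}\Delta_kg$, so that $\|\tilde g\|_2=\|g\|_{X_\sigma}$. Then

$$2^{j\sigma}\Delta_jTg=\Delta_jT\tilde g-2\sum_{k\ne j}\big(2^{(j-k)\sigma}-1\big)\Delta_jP\Delta_k\tilde g.$$

By (8) and Young's convolution inequality, the norm of $T$ on $X_\sigma$ is at most

$$1+2\sqrt8\sum_{l\ge1}\big(2^{l\sigma}-2^{-l\sigma}\big)2^{-l/2}.$$

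The sum equals $\phi(\frac12-\sigma)-\phi(\frac12+\sigma)$ with $\phi(r)=1/(2^r-1)$. Since $|\phi'(r)|\le1/(r^2\ln2)$, it is at most $8\sigma/((1-4\sigma^2)\ln2)$. The norm is therefore at most $1+66\sigma/(1-2\sigma)$. ∎

**Theorem 3** *Let $0\le\rho<1$ and $0<\sigma<(1-\rho)/(2+64\rho)$. Every problem in $\mathcal C(n,\rho)$ satisfies*

$$\|u_*'\|_{X_\sigma}\le c,\qquad\|u_*-I_hu_*\|_2\le c\,h^{1+\sigma}.$$

*The constant depends neither on $n$ nor on the number of switching points.*

*Proof* Let $z,M,b$ be as in Lemma 1. Let $\mathcal J_i$ be the family of components of $O_i:=\{t\in[0,1]: z_i(t)<0\}$. Let $T$ act on the $i$-th component of a vector function as the operator of Lemma 2 for $\mathcal J_i$.

Almost everywhere we have $|z_i|'=z_i'-2\cdot\mathbf 1_{O_i}z_i'$. If $J\in\mathcal J_i$ contains neither $0$ nor $1$, then $z_i$ vanishes at both ends of $J$, so $(z_i')_J=0$. Consequently

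$$|z|'=Tz'-2r,\qquad r_i:=\sum_{J\in\mathcal J_i,\ J\cap\{0,1\}\ne\emptyset}\mathbf 1_J\,(z_i')_J.\tag{9}$$

Let $r_i^0$ be the term of $r_i$ whose interval contains $0$, and put $r_i^0=0$ if there is none. If this interval has length $a$, then

$$\|(I-\mathcal E_j)r_i^0\|_2^2\le\frac{\min\{a,2^{-j}\}}a\int_0^a|z_i'|^2dt\le\int_0^1\min\Big\{1,\frac{2^{-j}}t\Big\}|z_i'(t)|^2dt.$$

Summing over $i$ gives the bound $(1+j)2^{-j}\|z'\|_\infty^2$. The remaining terms, whose intervals contain $1$, are treated in the same way. Since $\|r\|_2\le\|z'\|_2$ and $\sigma<1/2$, we obtain $\|r\|_{X_\sigma}\le c$. Also $\|b'\|_{X_\sigma}\le c$, because $b'$ is bounded and Lipschitz continuous.

By (7) and (9), $z'$ solves the linear equation

$$z'=MTz'+(b'-2Mr).$$

The choice of $\sigma$ means that $\rho(1+64\sigma)/(1-2\sigma)<1$. Hence $MT$ is a contraction both in $L^2$ and in $X_\sigma$. The Neumann series gives $\|z'\|_{X_\sigma}\le c$. Now (9), (7), and (4) yield $\|u_*'\|_{X_\sigma}\le c$.

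For $h=2^{-j}$ the derivative of $I_hu_*$ is $\mathcal E_ju_*'$. Therefore $\|u_*-I_hu_*\|_2\le h\|(I-\mathcal E_j)u_*'\|_2\le c\,h^{1+\sigma}$. ∎

We turn to the computation. It suffices to reach the error $c\varepsilon$ for small $\varepsilon$, since $\varepsilon$ can then be divided by a constant.

Truncating the series of $\Phi$ gives polynomials of degree at most $cp$ that approximate $f$, and $k$ on each triangle, uniformly to within $\varepsilon$. This takes $c(np)^c$ operations. The perturbed operator is self-adjoint and satisfies (5) with $\mu_0/2$ and $2\mu_1$. Adding the two variational inequalities shows that the minimizer moves by at most $c\varepsilon$ in $L^2$. In both algorithms below we use these polynomial data without changing the notation.

Let $w$ be a piecewise polynomial with $N$ pieces of degree at most $cp^2$. Then $Kw$ has the same breakpoints, and its degree is larger by at most $cp$. It is obtained from the running moments $\int_0^t\tau^iw(\tau)\,d\tau$ in $cN(np)^c$ operations. The same bounds apply to the recovery of $u$ from $w$ by (4), to within $c\varepsilon$ if $\|w\|_2\le c$.

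Let $P_h$ be the $L^2$-projector onto the discontinuous piecewise linear functions on the uniform grid.

**Algorithm 1 (Uniform Grid)**

(0) Set $w^0=0$, $k=0$, and $\alpha=1/\mu_1$.

(1) Compute $z^k=P_h\big(w^k-\alpha(Hw^k+f)\big)$.

(2) Set $w^{k+1}=P_h(z^k)_+$, increase $k$, and return to (1).

**Theorem 4** *Let $0\le\rho<1$ and $0<s<s_{\rm uni}(\rho)$ with $s\le2$. Let $h$ be the largest dyadic width with $h^s\le\varepsilon$. For every problem in $\mathcal C(n,\rho)$, Algorithm 1 reaches the error $c\varepsilon$ in $cp$ iterations and $c(np)^c\varepsilon^{-1/s}$ operations.*

*Proof* Put $z_*:=w_*-\alpha(Hw_*+f)$. By (4) and Lemma 1, both $w_*$ and $z_*$ are within $c(h^s+h^2+\varepsilon)\le c\varepsilon$ of the range of $P_h$. The term $\varepsilon$ accounts for the polynomial data. Since $P_h$ and $(\cdot)_+$ are non-expansive, (5) and (6) give

$$\|w^{k+1}-w_*\|_2\le\Big(1-\frac{\mu_0}{\mu_1}\Big)\|w^k-w_*\|_2+\|P_hz_*-z_*\|_2+\|P_hw_*-w_*\|_2.$$

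Each iteration takes $c(np)^c/h$ operations. ∎

## 4 Optimality of Uniform Grids

We shall turn a solution that is poorly resolved by one uniform grid into a family of problems that no grid resolves more efficiently. Two auxiliary results come first.

**Lemma 3** *Let $\phi\in L^2$ be scalar, $\phi_0\in\mathbb R$, and $a,\ell>0$. Suppose that in each of $N$ non-overlapping intervals both sets $\{\phi\ge\phi_0+a\}$ and $\{\phi\le\phi_0-a\}$ have measure at least $\ell$. Then every piecewise polynomial $\tilde\phi$ of size at most $N/2$ satisfies $\|\tilde\phi-\phi\|_2\ge a\sqrt{N\ell/2}$.*

*Proof* If $\tilde\phi-\phi_0$ takes both signs inside an interval, then the interior contains a breakpoint or a zero of a non-constant piece. There are at most $N/2$ such points. Each of the other intervals contributes at least $a^2\ell$ to the squared error. ∎

The next lemma is a converse of Lemma 1. The matrix $M$ need not be symmetric.

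**Lemma 4** *Let $M\in\mathbb R^{k\times k}$ with $\|M\|\le\rho<1$, and let*

$$\zeta(t)=M|\zeta(t)|+b_0+tb_1,\qquad\|b_0\|+\|b_1\|\le\beta,\tag{10}$$

*where $\beta\ge1$. There is a problem in $\mathcal C(2k+2,\rho)$ with $|\zeta|=Yu_*$ for a constant matrix $Y$ of norm at most $c\beta$.*

*Proof* Multiplying (10) by $(1-\rho)/(2\beta)$, we may assume $\|b_0\|+\|b_1\|\le(1-\rho)/2$ and must show $\|Y\|\le c$. The symmetric matrix

$$\tilde M:=\frac12\begin{pmatrix}M+M^\top&M-M^\top\\M^\top-M&-M-M^\top\end{pmatrix}$$

maps $(v,v)$ to $(Mv,-Mv)$ and $(v,-v)$ to $(M^\top v,M^\top v)$. Hence $\|\tilde M\|\le\rho$. With $\tilde b_i:=(b_i,-b_i)$, the function $z:=(\zeta,-\zeta)$ solves $z=\tilde M|z|+\tilde b_0+t\tilde b_1$. Equivalently,

$$z_+=(I-\tilde M)^{-1}\big((I+\tilde M)z_-+\tilde b_0+t\tilde b_1\big).\tag{11}$$

Let $\gamma:=1-\rho^2$, and let $E$ be the positive square root of $\gamma(I+\tilde M)(I-\tilde M)^{-1}$. Its spectrum lies in $[1-\rho,1+\rho]$. Consider OCP with $Q=Q_1=0$, with the DAE

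$$x_1'=0,\qquad x_2'=x_1,\qquad x_3'=u-y,\qquad0=x_3,\qquad x(0)=(1,0,0),$$

where $x_3\in\mathbb R^{2k}$, and with

$$D:=I-E,\qquad Cx:=-(I-\tilde M)^{-1}(x_1\tilde b_0+x_2\tilde b_1).$$

All norms in (ii) are at most one, and the coupling is $\|D\|\le\rho$.

Since $y=u$, the vector $u_*(t)$ minimizes $\frac12\|u\|^2$ subject to $Eu-Cx(t)\ge0$. For $u=Ez_-/\gamma$ the slack equals $z_+$ by (11). So the optimality conditions hold with the multiplier $z_-/\gamma$. Thus $|\zeta|=\gamma(I,I)E^{-1}u_*$. ∎

*Proof of Theorem 1(a)* The lower bound is Theorem 3. For the upper bounds we apply Lemma 4 twice.

For $\zeta=t-1/3$, the interpolation error of $|\zeta|$ is a fixed positive multiple of $h^{3/2}$. For $\rho>0$ put

$$a_i:=\tfrac12(\rho/2)^{i-1},\qquad\zeta_1:=t-a_1,\qquad\zeta_{i+1}:=\rho|\zeta_i|-a_{i+1}\quad(1\le i<j).$$

This is a system (10) with $\beta=2$. Induction gives $|\zeta_j|=a_j(1-\Lambda(2^jt))$. For $h=2^{1-j}$ the interpolation error of this function is $a_j/\sqrt3=h^{1+\log_2(1/\rho)}/\sqrt{12}$. ∎

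### 4.1 Construction of a Folding Map

Fix $0\le\rho'<\rho<1$. A map $\Psi$ between Euclidean spaces is called a *block of weight $\omega>0$* if

$$\Psi(v)=U|\zeta|+a,\qquad\text{where }\ \zeta=M|\zeta|+Wv+b,\quad\|M\|\le\rho',\quad\|U\|\,\|W\|\le\omega.$$

The dimension of $\zeta$ is finite but unrestricted. We use three rules.

(B1) A block is Lipschitz continuous with constant $\omega/(1-\rho')$. Composition on either side with an affine map whose linear part has norm at most $\beta$ gives a block of weight $\beta\omega$.

(B2) A function $r\mapsto a+\sum_la_l|r-r_l|$ of one variable, with finitely many vectors $a_l\ne0$, is a block of weight $\sum_l\|a_l\|$. To see this, take $\zeta_l=\|a_l\|^{1/2}(r-r_l)$. Every continuous function with finitely many linear pieces that is constant near $\pm\infty$ has this form, with $2a_l$ the jumps of its derivative.

(B3) If $\Psi$ is a block, then $(J^{-1/2}v_j)_{j=1}^J\mapsto(J^{-1/2}\Psi(v_j))_{j=1}^J$ is a block of the same weight. Here one takes block diagonal matrices and scales the vectors $a,b$ by $J^{-1/2}$.

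The next lemma converts the oscillation of a curve in a space of arbitrary dimension into the oscillation of one scalar, at a logarithmic price. Its proof uses the random Fourier features of Rahimi and Recht [15].

**Lemma 5** *Let $N$ exceed a suitable absolute constant, and let $\xi_0,\dots,\xi_N$ be unit vectors with $\xi_{i-1}^\top\xi_i\le0$. There is a real-valued composition $\psi$ of two blocks, of weights $c(\ln N)^3$ and $c$, such that $\psi(\xi_{i-1})<0$ and $\psi(\xi_i)>1$ for at least $N/80$ indices $i$.*

*Proof* (a) *Two separated sets.* Let $g$ be a standard Gaussian vector. For fixed $i$ write $g^\top\xi_{i-1}=Z_1$ and $g^\top\xi_i=rZ_1+\sqrt{1-r^2}\,Z_2$, with $r\le0$ and independent standard normal variables $Z_1,Z_2$. The event $\{Z_1\le-1,\ Z_2\ge1\}$ has probability greater than $1/40$ and implies

$$g^\top\xi_{i-1}\le-1,\qquad g^\top\xi_i\ge1.\tag{12}$$

So with probability at least $1/80$, (12) holds for at least $N/80$ indices. The probability that

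$$|g^\top(\xi_i-\xi_j)|\le3\sqrt{\ln N}\,\|\xi_i-\xi_j\|$$

fails for some pair is at most $(N+1)^2N^{-9/2}$. Fix a vector $g_0$ with both properties, and put $S_\pm:=\{\xi_i:\pm g_0^\top\xi_i\ge1\}$. These sets have distance at least $2/(3\sqrt{\ln N})$.

(b) *Nearly orthogonal images.* Put $\nu:=3\ln N$. Let $\vartheta$ be a piecewise linear interpolant of $r\mapsto(\cos\nu r,\sin\nu r)$ on $[-\nu,\nu]$ with error at most $N^{-2}$, extended by constants. Then $\|\vartheta\|\le1$, and by (B2) $\vartheta$ is a block of weight $c\nu^3$. For unit vectors $\xi,\xi'$ we have

$$\Big|\mathbb E\big[\vartheta(g^\top\xi)^\top\vartheta(g^\top\xi')\big]-e^{-\nu^2\|\xi-\xi'\|^2/2}\Big|\le2N^{-2}+8e^{-\nu^2/2}\le3N^{-2}.$$

For $\xi\in S_+$ and $\xi'\in S_-$ the exponential on the left is at most $N^{-2}$.

By the law of large numbers there are vectors $g_1,\dots,g_J$ with $\|J^{-1}\sum_jg_jg_j^\top\|\le4$ such that $\Theta(\xi):=(J^{-1/2}\vartheta(g_j^\top\xi))_j$ satisfies

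$$\|\Theta(\xi)\|^2\ge\tfrac34,\qquad|\Theta(\xi)^\top\Theta(\xi')|\le1/N\qquad(\xi\in S_+,\ \xi'\in S_-).$$

By (B1) and (B3), $\Theta$ is a block of weight $c\nu^3$.

(c) *Passage to a scalar.* Let $\Sigma:=\sum_{\xi\in S_+}\Theta(\xi)\Theta(\xi)^\top$, and let $P$ be its spectral projector for the eigenvalues $\ge1/2$. For $\xi\in S_+$ we have $\Theta(\xi)\Theta(\xi)^\top\le\Sigma$. Hence $\|(I-P)\Theta(\xi)\|^2\le1/2$ and $\|P\Theta(\xi)\|\ge1/2$. For $\xi'\in S_-$,

$$\|P\Theta(\xi')\|^2\le2\,\Theta(\xi')^\top\Sigma\,\Theta(\xi')\le2(N+1)/N^2\le1/64.$$

Finally, $\|v\|=\sqrt{\pi/2}\;\mathbb E|g^\top v|$ for a standard Gaussian vector in the target space of $\Theta$. Replace the expectation by a large finite sample whose second moment matrix has norm at most $4$. This gives a block $\Psi_0$ of weight $3$ that differs from the norm by less than $1/8$ at all points $P\Theta(\xi_i)$. Then $\psi:=8\Psi_0(P\Theta(\cdot))-2$ is negative on $S_-$ and exceeds one on $S_+$. ∎

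**Lemma 6** *Let $s>s_{\rm uni}(\rho')$. There are numbers $m\ge2$ and $\lambda>0$ and a composition $\Psi:\mathbb R\to\mathbb R$ of five blocks, of weights $\omega_1,\dots,\omega_5$, such that:*

*(i) $\Psi$ is Lipschitz continuous on $[0,1]$ with constant $\lambda$;*

*(ii) $[0,1]$ contains $m$ non-overlapping closed intervals whose images under $\Psi$ each contain $[0,1]$;*

*(iii) $\Omega:=\prod_{i=1}^5\frac{\omega_i}{\rho-\rho'}$ satisfies $\Omega\ge2$ and $\Omega\sqrt{\lambda/m}\le m^s$.*

*Proof* By Theorem 1(a) we can choose $s_1\in(1,2)$ with $s_{\rm uni}(\rho')<s_1<s$.

(a) *A solution with a large frequency band.* For a problem with coupling at most $\rho'$, take $z,M,b$ from Lemma 1 and expand

$$v(t):=|z(\Lambda(t))|=\sum_{k\ge0}v_k\cos(\pi kt).$$

For $N=1,2,4,\dots$ put $a_N^2:=\sum_{N\le k<2N}\|v_k\|^2$. The standard interpolation estimates, applied to each band, give

$$\|v-I_hv\|_2\le c\sum_N\min\{hN,h^2N^2\}\,a_N.$$

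If $a_NN^{s_1}$ were bounded over all $N$ and all problems, the right-hand side would be at most $ch^{s_1}$. By (7) and (4) this would imply $s_{\rm uni}(\rho')\ge s_1$, a contradiction. Since $a_N\le c$, there are arbitrarily large $N$ for which some problem has $a_N\ge2N^{-s_1}$.

Take such an $N$ and such a problem. Replace $b$ by a fine piecewise linear interpolant, and redefine $z$ and $v$ accordingly. The solution of $z=M|z|+b$ depends Lipschitz continuously on $b$, so we can keep $a:=a_N\ge N^{-s_1}$. It is linear in $b$ on each of finitely many polyhedral cones, one for each sign pattern. Hence $v$ now has finitely many linear pieces per period.

On $[0,3]$ the function $v$ is a composition of three blocks of weight at most $c$. These are $\Lambda(t)=|t|-|t-1|+|t-2|-1$, the interpolant $b$ extended by constants, and the map $b\mapsto|z|$. For the second block we use (B2) and the bounds on $b'$ in Lemma 1.

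(b) *Isolating the band.* Consider the curve

$$\chi(t):=a^{-1}\big(\|v_k\|\cos\pi kt,\ \|v_k\|\sin\pi kt\big)_{N\le k<2N}.$$

It lies on the unit sphere and satisfies $\|\chi'\|\le2\pi N$. Write $v_k=\|v_k\|e_k$ with unit vectors $e_k$. The $k$-th pair of components of $\chi(t)$ equals

$$a^{-1}\int_0^2e_k^\top v(t+\tau)\,(\cos\pi k\tau,\,-\sin\pi k\tau)\,d\tau.$$

Define $\chi_J$ by the Riemann sums with nodes $\tau_j=2j/J$, $0\le j<J$, where $J>4N$. By discrete orthogonality, $\chi_J(t)$ is the image of $(J^{-1/2}v(t+\tau_j))_j$ under a linear map of norm at most $\sqrt2/a$. So by (B1) and (B3), $\chi_J$ agrees on $[0,1]$ with a composition of three blocks whose weights have product at most $cN^{s_1}$.

Both $v$ and $v'$ have bounded variation on a period. Therefore $\chi_J\to\chi$ in $W^{1,\infty}$ as $J\to\infty$. For large $J$ the Lipschitz constant of $\chi_J$ is at most $7N$.

(c) *Folding.* The unit vectors $\xi_i:=\chi(i/(2N))$, $0\le i\le2N$, satisfy

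$$\xi_{i-1}^\top\xi_i=a^{-2}\sum_{N\le k<2N}\|v_k\|^2\cos\frac{\pi k}{2N}\le0.$$

Take $\psi$ from Lemma 5, with $2N$ in place of $N$, and put $\Psi:=\psi\circ\chi_J$. The strict inequalities in Lemma 5 persist for large $J$. Hence (ii) holds with $m\ge N/40$, and (i) holds with $\lambda=cN(\ln N)^3$.

Enlarging a weight if necessary, we have $2\le\Omega\le cN^{s_1}(\ln N)^3$. None of these constants depends on $N$. As $s_1<s$, (iii) holds if $N$ was chosen large enough. ∎

*Remark 1* For $s>3/2$ there is an explicit folding map with two blocks. Let $m$ be a power of two and $r_i:=i/(2m)$. The $m$ hat functions

$$m\big(|t-r_{2l-2}|-2|t-r_{2l-1}|+|t-r_{2l}|\big),\qquad l=1,\dots,m,$$

form a block of weight $5m^{3/2}$, and at each time at most one of them is non-zero. With an orthogonal Hadamard matrix $O$, the block $v\mapsto m^{-1/2}\sum_l|(Ov)_l|$ has weight one and maps these functions to $\Lambda(2mt)$ on $[0,1]$.

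### 4.2 Iteration of the Folding Map

Iterating a folding map multiplies the number of oscillations, while the number of variables grows only additively. This mechanism is familiar from the theory of deep networks, see Telgarsky [17]. Here the weights keep track of the amplitude.

**Theorem 5** *Let $0\le\rho'<\rho<1$ and $s>s_{\rm uni}(\rho')$. For every sufficiently small $\varepsilon$ there is a problem in $\mathcal C(n,\rho)$ with $n\le c\ln(1/\varepsilon)$ all of whose $\varepsilon$-solutions have size at least $c^{-1}\varepsilon^{-1/s}$.*

*Proof* Fix $\Psi$ from Lemma 6, and let $\Psi^d$ be its $d$-fold composition. Constants may now depend on $\Psi$, but not on $d$.

We claim that $[0,1]$ contains $m^d$ non-overlapping intervals that $\Psi^d$ maps onto $[0,1]$ with Lipschitz constant $\lambda^d$. This is clear for $d=0$. Let $[t_1,t_2]$ be one of the intervals for $\Psi^d$. In each interval of Lemma 6(ii), choose a shortest subinterval whose ends $\Psi$ maps to $t_1$ and $t_2$. Its interior is mapped into $(t_1,t_2)$. Hence the $m^{d+1}$ intervals so obtained do not overlap, and they have the required properties.

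Next we write $\Psi^d$ in the form (10). Number its blocks by $i=1,\dots,5d$, and extend the weights $\omega_i$ periodically. Rescale the internal variables $\zeta_i$ so that $\|W_i\|\le1$ and $\|U_i\|\le\omega_i$. Put

$$\theta_1:=1,\qquad\theta_{i+1}:=\theta_i(\rho-\rho')/\omega_i,\qquad\zeta:=(\theta_i\zeta_i)_i.$$

Then $\zeta$ solves a system (10) of dimension at most $cd$. Its matrix has diagonal blocks of norm at most $\rho'$ and subdiagonal blocks $(\theta_{i+1}/\theta_i)W_{i+1}U_i$ of norm at most $\rho-\rho'$. So its norm is at most $\rho$. Since $\theta_{i+5}=\theta_i/\Omega$ and $\Omega\ge2$, we have $\beta\le c$. Moreover,

$$\Psi^d=\Omega^d\,e^\top|\zeta|+\text{const}\qquad\text{with }\|e\|\le1.$$

Lemma 3 applies to $e^\top|\zeta|$ with $N=m^d$, $a=\Omega^{-d}/4$, and $\ell=\lambda^{-d}/4$. For the problem given by Lemma 4, every piecewise polynomial $\tilde u$ of size at most $m^d/2$ therefore satisfies

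$$\|\tilde u-u_*\|_2\ge c^{-1}\big(\Omega\sqrt{\lambda/m}\big)^{-d}\ge c^{-1}m^{-sd}.$$

Choose the largest $d$ for which the right-hand side exceeds $\varepsilon$. ∎

*Proof of Theorem 1(b)* The first inequality in (2) follows from Theorem 4, because $s_{\rm uni}\le3/2$. The number of operations of an algorithm is at least the size of its output. In Theorem 5 the factor $n^c$ is only a power of $\ln(1/\varepsilon)$. Hence $s_{\rm opt}(\rho)\le s$ for every $s>s_{\rm uni}(\rho')$. ∎

## 5 Problems without Coupling

For $\rho=0$ we have $R=I$, and $w_*$ is the fixed point of

$$V(w):=(-Kw-f)_+.$$

One kink can now cause another only through an integration, which damps oscillations in proportion to their frequency. Both parts of Theorem 2 quantify this effect.

### 5.1 A Multilevel Method

We start from a contraction inequality of the type introduced by He [8]. Put $\delta:=w-w_*$ and $r:=w-V(w)$. Firm non-expansiveness of $(\cdot)_+$ gives $\|\delta-r\|_2^2\le\langle\delta-r,\delta-H\delta\rangle$, that is,

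$$\langle(I+H)\delta,r\rangle\ge\langle\delta,H\delta\rangle+\|r\|_2^2.$$

With $\|v\|_*^2:=\langle v,(I+H)v\rangle$ and $\alpha:=1/(1+\mu_1)$, expanding the square yields

$$\|w+\alpha(V(w)-w)-w_*\|_*^2\le(1-2\alpha^2\mu_0)\|w-w_*\|_*^2.\tag{13}$$

Iterating $V$ itself could multiply the number of pieces in every step. We replace it by an approximation whose number of pieces is bounded independently of $w$.

Let $\kappa\ge1$ be a constant that bounds the polynomial data $k$ and $f$. For a large constant $c_0$ put

$$m:=\lceil c_0np^2\rceil,\qquad d:=\big\lceil\sqrt{2p/\ln m}\,\big\rceil+1.$$

Let $K_j$ be the part of $K$ for which $t$ and $\tau$ lie in the same cell of the uniform grid with $m^j$ cells. Then $\|K_j\|\le\kappa m^{-j}$ and $\|K-K_j\|\le\kappa$. For every $w\in L^2$, the function $(K-K_j)w$ is a polynomial of degree at most $cp$ on each of these cells.

For a piecewise polynomial $z$ with $\|z\|_\infty\le\beta$ we approximate $z_+$ as follows. On each piece we use Sturm sequences and bisection to enclose the real zeros of all non-zero components in intervals that together cover at most the fraction $\varepsilon^2/\beta^2$ of the piece. We set $[z]_+:=0$ on these intervals and $[z]_+:=z_+$ elsewhere. Then $\|[z]_+-z_+\|_2\le\varepsilon$.

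**Algorithm 2 (Multilevel Method)**

(0) Set $w^0=0$ and $k=0$.

(1) Set $v_0=0$. For $j=1,\dots,d$ compute
$$v_j=\big[-K_jv_{j-1}-(K-K_j)w^k-f\big]_+,$$
using $\beta^2=3\kappa^2(1+\|v_{j-1}\|_2^2+\|w^k\|_2^2)$.

(2) Set $w^{k+1}=w^k+\alpha(v_d-w^k)$, increase $k$, and return to (1).

*Proof of Theorem 2(a)* Put $e:=\|w^k-w_*\|_2$ and $e_j:=\|v_j-w_*\|_2$. Since $w_*=V(w_*)$,

$$e_j\le\kappa m^{-j}e_{j-1}+\kappa e+\varepsilon.$$

For $m\ge2\kappa$ we have $\kappa m^{-j}\le\min\{\frac12,m^{1-j}\}$. Induction gives

$$e_j\le m^{-j(j-1)/2}\|w_*\|_2+2\kappa e+2\varepsilon.$$

The argument in the definition of $v_d$ differs from $-Kw^k-f$ by $K_d(w^k-v_{d-1})$. As $m^{-d(d-1)/2}\le\varepsilon$, it follows that

$$\|v_d-V(w^k)\|_2\le\kappa m^{-d}(e_{d-1}+e)+\varepsilon\le\frac cm\,e+c\varepsilon,$$

with $c$ independent of $c_0$. For large $c_0$, (13) now gives

$$\|w^{k+1}-w_*\|_*\le\theta\|w^k-w_*\|_*+c\varepsilon$$

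with a constant $\theta<1$. Hence $cp$ iterations reach the error $c\varepsilon$. All iterates remain bounded, so $\beta\le c$, and each bisection has depth at most $c(p+\ln n)$.

Since $d\le3p$, all degrees are at most $c_1p^2$, with $c_1$ independent of $c_0$. The operation $[\cdot]_+$ splits a piece into at most $2nc_1p^2+1\le m$ pieces. So the number $N_j$ of pieces of $v_j$ satisfies $N_j\le m(N_{j-1}+m^j)$, which gives $N_j\le(j+1)m^{j+1}$. For $k\ge1$ the iterate $w^k$ has at most $k(d+1)m^{d+1}$ pieces.

The work per piece is $c(np)^c$, and $m^d\le m^2\exp\sqrt{2p\ln m}$. This proves (3). Dividing $\varepsilon$ by a constant only changes $c$.

Finally, $\sqrt{2p\ln m}\le p/(2s)+s\ln m$ for every $s>0$. Hence every order is attainable. ∎

*Remark 2* Theorem 3 and Theorem 2(a) remain valid for two-sided constraints $w_{\min}\le u-Cx-Dy\le w_{\max}$ with $w_{\min}\le0\le w_{\max}$. Let $\Pi$ be the projection onto this box. One replaces $z_+$ by $\Pi z$ and $|z|$ by $2\Pi z-z$, takes for $O_i$ the set on which $z_i$ lies outside its interval, and encloses the crossings of both bounds.

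### 5.2 A Matching Lower Bound

**Lemma 7** *Let $\xi'=U(W\xi)_+$, where $\|U\|,\|W\|\le1/2$, $\|\xi(0)\|\le1$, and $W$ has $k$ rows and at most $k$ columns. There is a problem in $\mathcal C(2k,0)$ whose optimal control contains $e^{-t}(W\xi(t))_+$ as a subvector.*

*Proof* Put $Y:=W+U^\top$, $Q:=2I-Y^\top Y\ge I$, $Q_1:=I$, and $x_0:=\xi(0)$. With $u=(u_1,u_2)$ and no algebraic equation, impose

$$x'=-x+U(u_1+Yx),\qquad w_1:=u_1+Yx\ge0,\qquad w_2:=u_2-Wx\ge0.$$

All data have norm at most $2$. Substitution gives

$$\tfrac12\|u\|^2+\tfrac12x^\top Qx+x^\top x'=\tfrac12\|w_1-w_2-Wx\|^2+w_1^\top w_2.$$

So the objective is at least $\frac12\|x_0\|^2$, with equality exactly if $w_1=(Wx)_+$ and $w_2=(Wx)_-$. By positive homogeneity this feedback produces $x=e^{-t}\xi$. Then $u_2=(Wx)_+$. ∎

We apply the lemma to a cascade in which each level has $m$ times the frequency of the previous one. Levels of rapidly decreasing amplitude also underlie Kawamura's construction [10].

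*Proof of Theorem 2(b)* The statement about (3) is immediate. For the lower bound let $d\ge1$, and let $m\ge8d$ be even. Put

$$\omega:=\frac1{4m},\qquad S(\tau):=\frac1{2\omega}\int_{\tau-\omega}^{\tau+\omega}\Lambda(r)\,dr,\qquad\psi(\tau):=S'\big(m\tau+\tfrac12\big).$$

The function $\psi$ is even and 2-periodic, so $\psi=\psi\circ\Lambda$. It is constant on $[0,\omega]$ and on $[1-\omega,1]$. Wherever $S$ and $\Lambda$ differ, their values lie in the same one of these two intervals. Hence $\psi=\psi\circ S$. On $[0,1]$ we have

$$\psi(r)=1+\sum_{i=1}^{2m}a_i(r-r_i)_+,\qquad|a_i|=4m^2,\quad0<r_i<1.$$

Define $\tau_0=\phi_0=t$, $\tau_{j+1}=m\tau_j+\frac12$, and $\phi_j=S(\tau_j)$ for $j\ge1$. Then

$$\phi_0'=1,\qquad\phi_{j+1}'=m^{j+1}\psi(\phi_j).\tag{14}$$

We scale this system to the form of Lemma 7. Put $k:=2md+2$ and $\delta:=1/(2k)\ge m^{-2}$, and let

$$\theta_0:=\delta^3,\qquad\theta_{j+1}:=\frac{\theta_j\delta^2}{4m^{j+3}}\ge\theta_jm^{-j-8}.$$

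The states are the constant $\bar\xi=\delta$ and $\xi_j=\theta_j\phi_j$ for $0\le j\le d$. The $k$ components of $W\xi$ are

$$\delta\bar\xi,\qquad\delta\xi_d,\qquad\delta\xi_j-\theta_jr_i\bar\xi=\delta\theta_j(\phi_j-r_i)\quad(0\le j<d,\ 1\le i\le2m).$$

Then (14) reads $\xi'=U(W\xi)_+$, and all entries of $U$, $W$, and $\xi(0)$ are at most $\delta$ in modulus. Hence Lemma 7 applies. One component of the optimal control is $\delta\theta_de^{-t}S(\tau_d(t))$.

The interval $[0,1]$ consists of $N=m^d/2$ periods of $S\circ\tau_d$. On a quarter of each period we have $e^{-t}S\le0.25$, and on another quarter $e^{-t}S\ge3/(4e)>0.275$. We apply Lemma 3 with $a=\delta\theta_d/80$ and $\ell=1/(4N)$. Every piecewise polynomial of size at most $m^d/4$ has error at least

$$\frac{\delta\theta_d}{80\sqrt8}>m^{-11-8d-d(d-1)/2}\ge m^{-(d+8)^2/2}.\tag{15}$$

Now let $m$ be the largest even integer not exceeding $n/(5p)$, and let $d:=\lfloor\sqrt{2p/\ln m}\rfloor-8$. Under the assumptions of (b), $\ln m/\ln n\to1$ and $d\to\infty$. Eventually also $m\ge8d$ and $2k\le n$. The right-hand side of (15) is at least $\varepsilon$. Therefore every $\varepsilon$-solution has size greater than

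$$m^d/4=\exp\big((1-o(1))\sqrt{2p\ln n}\big).\qquad∎$$

*Remark 3* The lower bounds hold for every nonlinear problem class that contains $\mathcal C(n,\rho)$. They are worst-case statements about piecewise polynomial approximations of the control. They do not exclude gains from adaptivity on particular problems, and they do not concern algorithms that return only the optimal value. The upper bounds are proved for OCP only, and their constants depend on $L$. The exact value of $s_{\rm uni}(\rho)$ for $0<\rho<1$ remains open, as does its continuity, which would remove the exceptional set in Theorem 1.
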